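\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the small-noise limit of the Q-MAP denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantized maximum a posteriori (Q-MAP) denoiser of Zhou and Jalali
estimates a stationary analog source observed in white Gaussian noise of
variance $\sigma^2$. Their main result is that, for memoryless and structured
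first-order Markov sources, its mean square error divided by $\sigma^2$ tends
to the weight $q_0$ of the continuous component of the source. This paper
proves both cases by one short argument. As the quantization is refined, Q-MAP
converges to least squares with a penalty on the number of jumps. As the noise
vanishes, the error of that estimator becomes the projection of the noise onto
a random subspace. The dimension of the subspace gives $q_0$. The transition
maps need only be Lipschitz, and no density has to be bounded from below. The
original Markov proof uses an upper bound on the stationary density that is
missing from the original statement. We keep this hypothesis, and show by an
example that the statement is false without it.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}

A stationary process $\mathbf{X}=(X_i)$ with known distribution is observed
through $Y^n=X^n+Z^n$, where the $Z_i$ are i.i.d.\ $\mathcal{N}(0,\sigma^2)$
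and independent of $\mathbf{X}$. The best estimate of $X^n$ in mean square is
the conditional mean, which is usually out of computational reach when the
source has memory. Building on work in Bayesian compressed sensing
\cite{JM18}, Zhou and Jalali \cite{ZJ19} introduced the Q-MAP denoiser, which
uses only the probabilities of short quantized blocks. They studied sources in
which each symbol is either a fresh continuous draw, with probability $q_0$, or
one of finitely many functions of the preceding symbol. Their main results,
Theorems IV.1 and IV.2 of \cite{ZJ19}, say that the error per symbol is
asymptotically $q_0\sigma^2$.

The proof in \cite{ZJ19} treats memoryless and Markov sources separately, and
carries the quantization level through its estimates. In the Markov case it
excludes missing and spurious jumps by replacing segments of the estimate with
a quantized oracle estimator. It then analyzes a second oracle by a
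second-order Taylor expansion, compares that oracle with Q-MAP by local strong
convexity, and averages over the length of the run containing the middle
symbol. This is the only proof we have been able to examine. A journal version
appeared as \cite{ZWJ23}, but its text was not available to us, so all
comparisons are with \cite{ZJ19}. The later paper \cite{ZaJ25} adapts Q-MAP to
multiplicative noise and proves a lower bound in that model.

In this paper we take the three limits one at a time, and both sources are
covered at once. Quantization is removed first, by counting cells. The jumps
are then located by comparing the estimate with a single competitor, the true
signal. Next, the rescaled error is identified as an orthogonal projection of
the noise, using first derivatives only. Finally, $q_0$ is read off from the
trace of the projection. No oracle estimators, segment replacements, strong
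convexity, Gaussian tail bounds or run-length distributions are needed. Beyond
basic integration theory, the only result we quote is Rademacher's theorem
\cite{EG92}: a Lipschitz function on an open subset of $\RR^n$ is
differentiable almost everywhere.

Several ideas are borrowed. The view of the regularizer as a jump counter, and
the isolation of an event on which a small jump may be missed at total cost
$O(\lambda^{3/2})$, come from \cite{ZJ19}. Lemma~\ref{lem:reg} follows the
standard pattern of epi-convergence, compactness and almost sure uniqueness,
which Boysen et al.\ \cite{BLMW07} used for jump-penalized least squares. Its
uniqueness step is the classical convex-potential argument for nearest points;
see, e.g., \cite{HS14}. Lemma~\ref{lem:resp} uses the tangent-cone argument of
Chernoff \cite{Ch54} and Geyer \cite{Ge94}, whose counterpart for convex
denoising is in \cite{OH16}. We prove what we need of each.

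Section~\ref{sec:qmap} defines the denoiser, and Section~\ref{sec:id} recalls
the meaning of the constant $q_0$. The theorems are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:counter}, which is not part of the proof, shows why a
hypothesis on the stationary distribution is needed. Section~\ref{sec:concl}
gives closing remarks.

\subsection{Notations and definitions}

We write $u_i^j=(u_i,\dots,u_j)$ and $u^n=u_1^n$, and omit the superscript when
$n$ is fixed. Norms are Euclidean, logarithms are binary, $-\log 0=\infty$ and
$\min\emptyset=\infty$. The quantizer $[x]_b=2^{-b}\lfloor 2^bx\rfloor$ acts on
vectors coordinatewise. It divides $[0,1)^k$ into $2^{kb}$ cubes, called
\emph{cells}. As in the proofs of \cite{ZJ19}, the source alphabet is $(0,1)$.
The distribution of $X_1$ is $\mu$, and $Z=\sigma W$ with $W$ standard
Gaussian.

\section{Q-MAP denoiser}\label{sec:qmap}

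Fix a window length $k$, and let $\pi_b$ be the probability mass function of
$[X^k]_b$. For $k\le i\le n$, call $u_{i-k+1}^i$ the $i$th \emph{window} of
$u$. Given $\lambda>0$, the Q-MAP estimate is
\begin{equation}\label{eq:qmap}
\Xh^{n,k,b}=\argmin_{u\in(0,1)^n}\Big[\norm{Y-u}^2+\frac{\lambda}{b}\,c_w(u)\Big],
\qquad
c_w(u)=-\sum_{i=k}^n\log\pi_b\big([u_{i-k+1}^i]_b\big).
\end{equation}
The factor $1/b$ and the meaning of $k$ are those used in the proofs of
\cite[Sec.~V]{ZJ19}. Cells are not closed, so the minimum may fail to be
attained. We therefore allow any measurable choice whose cost exceeds the
infimum by $o(1)$ as $b\to\infty$. Exact minimizers are a special case.

The two basic sources considered in \cite{ZJ19} show what to expect when $b$
is large and $\sigma$ is small. In both, $\pi_c$ is uniform on $(0,1)$.

\begin{example}[Sparse source]\label{ex:sparse}
Let the $X_i$ be i.i.d.\ with distribution $q_0\pi_c+(1-q_0)\delta_{x_1}$, and
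let $k=1$. Then Q-MAP acts like hard thresholding around $x_1$. It removes the
noise from the symbols equal to $x_1$ and keeps it on the others, which form a
fraction $q_0$.
\end{example}

\begin{example}[Piecewise-constant source]\label{ex:pc}
Let $X_{i+1}\mid X_i\sim q_0\pi_c+(1-q_0)\delta_{X_i}$, and let $k=2$. Then
Q-MAP typically finds the constant runs of $X^n$ and averages $Y^n$ over each.
Its error is the projection of $Z^n$ onto a space with one dimension per run,
and there are about $nq_0$ runs.
\end{example}

\section{Information dimension and MMSE}\label{sec:id}

The information dimension of a random variable $X$ is
$\lim_{b\to\infty}H([X]_b)/b$, when the limit exists \cite{Re59}. Jalali and
Poor \cite{JP17} extended the notion to stationary processes by conditioning on
the quantized past. It equals $q_0$ in both examples above. For mixtures of a
discrete and an absolutely continuous distribution, Wu and Verd\'u \cite{WV11}
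showed that the minimum mean square error (MMSE) in Gaussian noise, divided by
$\sigma^2$, tends to the weight of the continuous part. Thus the constant in
Theorem~\ref{thm:iid} below is the best possible. None of these facts is used
in the proofs.

\section{Main Results}\label{sec:main}

Both theorems hold for the choice $\lambda=\sigma^{3/2}$ made in \cite{ZJ19},
and more generally whenever
\begin{equation}\label{eq:lambda}
\lambda/\sigma^2\to\infty
\quad\text{and}\quad
\lambda^{3/2}/\sigma^2\to0
\qquad\text{as }\sigma\to0.
\end{equation}
Throughout, $q_0,\dots,q_m$ are nonnegative and sum to one.

\begin{theorem}\label{thm:iid}
Let $\mathbf{X}$ be i.i.d.\ with
$X_1\sim q_0\pi_c+\sum_{p=1}^m q_p\delta_{x_p}$, where $x_1,\dots,x_m\in(0,1)$
and $\pi_c$ has a bounded density. Under \eqref{eq:lambda},
\[
\lim_{\sigma\to0}\lim_{b\to\infty}\frac{1}{\sigma^2}
\EE\big(X_1-\Xh_1^{1,1,b}\big)^2=q_0 .
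\]
\end{theorem}

\begin{theorem}\label{thm:markov}
Let $\mathbf{X}$ be a stationary Markov process with
\[
X_{i+1}\mid X_i\ \sim\ q_0\pi_c+\sum_{p=1}^m q_p\delta_{f_p(X_i)},
\]
where the maps $f_p:[0,1]\to[0,1]$ are $L$-Lipschitz and the stationary
distribution $\mu$ has a bounded density. Under \eqref{eq:lambda}, the limit
\[
D_n=\lim_{\sigma\to0}\lim_{b\to\infty}\frac{1}{\sigma^2}
\EE\big(X_{\lfloor n/2\rfloor}-\Xh^{n,2,b}_{\lfloor n/2\rfloor}\big)^2
\]
exists for every $n\ge2$, and $q_0\le D_n\le q_0+1/\lfloor n/2\rfloor$. In
particular, $\lim_{n\to\infty}D_n=q_0$.
\end{theorem}

The hypothesis on $\mu$ is not printed in Theorem IV.2 of \cite{ZJ19}, but it
is part of the setting of that theorem. The proof of Lemma V.3 there requires
the stationary density to have a finite maximum and a positive minimum. We use
only the upper bound, and Proposition~\ref{prop:counter} shows that the theorem
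fails if this too is deleted. We also do not need the smoothness assumed in
Lemma V.5 of \cite{ZJ19}.

\section{Proofs}\label{sec:proofs}

\subsection{I.I.D. and 1-Markov Settings}

Fix $n\ge k$, and discard every $p\ge1$ with $q_p=0$. In the Markov setting
$k=2$. In the i.i.d.\ setting $k=1$, and we put $f_p\equiv x_p$ and $L=0$, so
that the argument of $f_p$ is irrelevant.

Both sources can be generated in the same way. If $k=2$, first draw $X_1$ from
$\mu$. Then, for $i=k,\dots,n$, choose an independent label $S_i$ with
$\PP(S_i=p)=q_p$. If $S_i=0$, draw $X_i$ independently from $\pi_c$, and
otherwise set $X_i=f_{S_i}(X_{i-1})$. The coordinates drawn from $\mu$ or
$\pi_c$ are called \emph{fresh}. Let $M\ge1$ bound the density of $q_0\pi_c$
and, if $k=2$, that of $\mu$. In the Markov setting the first bound follows
from the second, because stationarity gives $q_0\pi_c\le\mu$. Let $K$ and $K_1$
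be the closed supports of the measures $q_0\pi_c$ and $\mu$.

For $u\in[0,1]^n$ and $k\le i\le n$, define
\[
d_i(u)=\min_{1\le p\le m}|u_i-f_p(u_{i-1})|,\qquad
B(u)=\{i: d_i(u)>0\},\qquad J(u)=|B(u)| .
\]
Thus $B(u)$ is the set of \emph{jumps} of $u$. The sequences compatible with
the source form the set
\[
\Omega=\{u\in[0,1]^n:\ u_1\in K_1,\ \text{and } u_i\in K\text{ for all }i\in B(u)\}.
\]
Conditioning on the past and using the density bound gives
\begin{equation}\label{eq:small}
\PP\big(S_i=0,\ d_i(X)\le\delta\big)\le 2mM\delta\qquad(\delta\ge0).
\end{equation}
In particular, almost surely $B(X)=\{i:S_i=0\}$ and $X\in\Omega$.

\subsection{Regularizer}

The first lemma is the only step that involves quantization.

\begin{lemma}\label{lem:reg}
Fix $\sigma,\lambda>0$. Almost surely, the function
$F(u)=\norm{Y-u}^2+\lambda J(u)$ has a unique minimizer $\Xh$ over $\Omega$,
and $\Xh^{n,k,b}\to\Xh$ as $b\to\infty$.
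\end{lemma}

\begin{proof}
Subtracting a constant from the cost in \eqref{eq:qmap}, we may replace $c_w/b$
by $r_b=c_w/b-(k-1)(n-k+1)$. We bound $r_b$ from both sides.

(a) \emph{If $u^{(b)}\to u$ along a subsequence, then
$\liminf r_b(u^{(b)})\ge J(u)$, and the lower limit is infinite if
$u\notin\Omega$.}

Every cell has probability at most $M2^{-(k-1)b}$. Let $i\in B(u)$. For large
$b$, the function $d_i$ is positive on the whole cell containing the $i$th
window of $u^{(b)}$, so the $i$th window of $X$ can lie in that cell only when
$S_i=0$. The cell therefore has probability at most $M^k2^{-kb}$. Summing over
the windows gives $r_b(u^{(b)})\ge J(u)-O(1/b)$. If moreover $u_i\notin K$, the
same cell has probability zero for large $b$. So does the cell of the first
window if $u_1\notin K_1$.

(b) \emph{For $u\in\Omega$ and $\epsilon>0$, there are $x^{(b)}\in(0,1)^n$ with
$\norm{x^{(b)}-u}<\epsilon$ and $\limsup r_b(x^{(b)})\le J(u)$.}

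Put $s_i=0$ for $i\in B(u)$, and for the other $i\ge k$ choose $s_i\geq 1$ with
$u_i=f_{s_i}(u_{i-1})$. Given $S=s$, the vector $X$ is a continuous function of
its independent fresh coordinates, and $u$ is the value of this function at a
point of their support. Hence $G=\{S=s,\ \norm{X-u}<\epsilon\}$ has positive
probability. On $G$, the $i$th window of $X$ lies in one of $N_i$ fixed cells.
Here $N_i=2^{kb}$ if $s_i=0$, and $N_i\le(L+2)2^{(k-1)b}$ otherwise, since the
window is then the point $x_{s_i}$ or lies on the graph of $f_{s_i}$. Those of
the $N_i$ cells that have probability below $1/(bN_i)$ have total probability
at most $1/b$. So once $n/b<\PP(G)$, some outcome in $G$ avoids such cells in
every window. The value $x^{(b)}$ of $X$ at this outcome satisfies
\[
r_b(x^{(b)})\le J(u)+\frac{n}{b}\log\big((L+2)b\big).
\]

Now let $U$ be a cluster point of the bounded sequence $\Xh^{n,k,b}$. Compare
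the cost of $\Xh^{n,k,b}$ with that of $x^{(b)}$, and let $b\to\infty$ along
the subsequence and then $\epsilon\to0$. By (a) and (b), $U\in\Omega$ and
$F(U)\le F(u)$ for every $u\in\Omega$. It remains to show that the minimizer is
unique. The function
\[
\varphi(y)=\sup_{u\in\Omega}\big[2\langle y,u\rangle-\norm{u}^2-\lambda J(u)\big]
\]
is Lipschitz and $Y$ has a density, so $\varphi$ is almost surely
differentiable at $Y$. If $u$ minimizes $F$, the affine function in brackets
touches $\varphi$ from below at $y=Y$. This forces $2u=\nabla\varphi(Y)$.
\end{proof}

By bounded convergence, the inner limit in both theorems exists, and
\begin{equation}\label{eq:inner}
\lim_{b\to\infty}\EE\big(X_i-\Xh_i^{n,k,b}\big)^2=\EE\big(X_i-\Xh_i\big)^2 .
\end{equation}

\subsection{Structure Estimation}

The estimate $\Xh$ has the same jumps as $X$ unless the noise is large or some
jump is small. Let $c=2+\sqrt n$ and
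\[
\Ec=\big\{\norm{Z}^2<\lambda,\ \text{ and }\
d_i(X)>(1+L)c\sqrt\lambda\ \text{ for all }i\in B(X)\big\}.
\]

\begin{lemma}\label{lem:struct}
Almost surely on $\Ec$, we have $B(\Xh)=B(X)$ and $\norm{\Xh-X}\le2\norm{Z}$.
Moreover, under \eqref{eq:lambda},
$\EE\big[\norm{\Xh-X}^2\ind_{\Ec^c}\big]=o(\sigma^2)$.
\end{lemma}

\begin{proof}
The inequality $F(\Xh)\le F(X)$ reads
\begin{equation}\label{eq:basic}
\norm{Y-\Xh}^2\le\norm{Z}^2+\lambda\big(J(X)-J(\Xh)\big).
\end{equation}
Since $0\le J\le n$, it implies
\begin{equation}\label{eq:crude}
\norm{\Xh-X}\le2\norm{Z}+\sqrt{n\lambda}\le c\max\big(\norm{Z},\sqrt\lambda\big).
\end{equation}
On $\Ec$, for $i\in B(X)$, this gives
$d_i(\Xh)\ge d_i(X)-(1+L)\norm{\Xh-X}>0$, so $B(X)\subseteq B(\Xh)$. Also
$J(\Xh)\le J(X)$, by \eqref{eq:basic}, because $\norm{Z}^2<\lambda$ and $J$ is
integer-valued. The two sets are therefore equal. Now \eqref{eq:basic} becomes
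$\norm{Y-\Xh}\le\norm{Z}$, whence $\norm{\Xh-X}\le2\norm{Z}$.

For the last claim, \eqref{eq:crude} and \eqref{eq:small} give
\[
\EE\big[\norm{\Xh-X}^2\ind_{\Ec^c}\big]
\le c^2\sigma^2\,\EE\big[\norm{W}^2\ind_{\norm{W}^2\ge\lambda/\sigma^2}\big]
+c^2\lambda\cdot 2nmM(1+L)c\sqrt\lambda .
\]
Both terms are $o(\sigma^2)$ by \eqref{eq:lambda}.
\end{proof}

\subsection{Response Estimation}

Linearizing the relations satisfied by $X$ gives the random subspace
\[
T=\{t\in\RR^n:\ t_i=f_{S_i}'(X_{i-1})\,t_{i-1}\ \text{ for all }i\ge k\text{ with }S_i\ne0\}.
\]
For $k=1$ the constraint means $t_i=0$. For $k=2$ the derivatives exist almost
surely, because each $X_i$ has a density. Let $\Pi$ be the orthogonal
projection onto $T$.

\begin{lemma}\label{lem:resp}
Under \eqref{eq:lambda}, $(\Xh-X)/\sigma\to\Pi W$ in mean square as
$\sigma\to0$. Consequently, for every $i$,
\begin{equation}\label{eq:diag}
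\lim_{\sigma\to0}\frac{1}{\sigma^2}\EE\big(X_i-\Xh_i\big)^2=\EE\,\Pi_{ii}.
\end{equation}
\end{lemma}

\begin{proof}
A nonnegative Lipschitz function on an interval has derivative zero at almost
every one of its zeros, since these are minima. Apply this to $|f_p-f_{p'}|$,
$\dist(\cdot,K)$ and $\dist(\cdot,K_1)$. Almost surely, we obtain the following
two facts, the first of which is trivial for $k=1$.
\begin{itemize}
\item[(i)] If $f_p(X_{i-1})=f_{p'}(X_{i-1})$, then
$f_p'(X_{i-1})=f_{p'}'(X_{i-1})$.
\item[(ii)] If $X_i$ is fresh, then the distance from $X_i+\eta$ to the support
($K$ or $K_1$) of that draw is $o(|\eta|)$ as $\eta\to0$.
\end{itemize}
Let $\sigma\to0$ along an arbitrary sequence, and fix $(X,S,W)$ outside a null
set. By \eqref{eq:lambda}, the event $\Ec$ holds for all small $\sigma$. Then
$V=(\Xh-X)/\sigma$ satisfies $\norm{V}\le2\norm{W}$, by
Lemma~\ref{lem:struct}. Pass to any subsequence along which $V$ converges, say
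to $v$. We show that $v$ is the point of $T$ nearest to $W$.

First, $v\in T$. Suppose $S_i=p\ne0$. Since $B(\Xh)=B(X)$, we have
$\Xh_i=f_{p'}(\Xh_{i-1})$ for some $p'$, which is constant along a further
subsequence. Letting $\sigma\to0$ gives $f_{p'}(X_{i-1})=X_i=f_p(X_{i-1})$.
Hence, by (i),
\[
v_i=\lim\frac{f_{p'}(X_{i-1}+\sigma V_{i-1})-f_{p'}(X_{i-1})}{\sigma}
=f_p'(X_{i-1})\,v_{i-1}.
\]

Next, take any $t\in T$ and build a competitor $u$ from left to right. If $X_i$
is fresh, let $u_i$ be a point nearest to $X_i+\sigma t_i$ in the support of
that draw. Otherwise let $u_i=f_{S_i}(u_{i-1})$. By (ii) and the definition of
$T$, induction on $i$ gives $u=X+\sigma t+o(\sigma)$. Also $u\in\Omega$ and
$J(u)\le J(X)=J(\Xh)$, so $F(\Xh)\le F(u)$ implies $\norm{Y-\Xh}\le\norm{Y-u}$.
Dividing by $\sigma$ and taking the limit, $\norm{W-v}\le\norm{W-t}$.

Thus $v=\Pi W$, and so $V\ind_\Ec\to\Pi W$ almost surely. The convergence holds
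in mean square because it is dominated by $2\norm{W}$, while
$V\ind_{\Ec^c}\to0$ in mean square by Lemma~\ref{lem:struct}. Finally, $W$ is
independent of $\Pi$, so
$\EE(\Pi W)_i^2=\EE(\Pi\Pi^{\top})_{ii}=\EE\,\Pi_{ii}$.
\end{proof}

By \eqref{eq:inner} and \eqref{eq:diag}, both theorems are now statements about
$\EE\,\Pi_{ii}$.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Here $n=k=1$, and $T$ is $\RR$ if $S_1=0$ and $\{0\}$ otherwise. Hence
$\EE\,\Pi_{11}=q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $h(l,r)\in[0,1]$ be the value of $\EE\,\Pi_{ii}$ for a block with $l$
symbols to the left of $i$ and $r$ to its right. For a block of length one,
$T=\RR$. The space $T$ has one dimension for each fresh coordinate, so for a
block of length $N$,
\begin{equation}\label{eq:trace}
\sum_{l'+r'=N-1}h(l',r')=\EE\tr\Pi=1+(N-1)q_0 .
\end{equation}
Also $\Pi_{ii}=\max\{t_i^2:\ t\in T,\ \norm{t}\le1\}$. Deleting the first or
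last coordinate of $t\in T$ does not increase its norm, and leaves a vector in
the space $T$ of the shortened block. By stationarity, $h$ is therefore
nonincreasing in each argument.

Fix $l\le r$. For $N=l+1$, each of the $N$ terms in \eqref{eq:trace} is at
least $h(l,r)$, so $h(l,r)\le q_0+1/(l+1)$. For large $N$, all but at most
$l+r$ of the terms are at most $h(l,r)$, so $1+(N-1)q_0\le l+r+Nh(l,r)$.
Letting $N\to\infty$ gives $h(l,r)\ge q_0$. Since
$D_n=h(\lfloor n/2\rfloor-1,\lceil n/2\rceil)$, the theorem follows.
\end{proof}

\begin{remark}
The last step of \cite{ZJ19} assigns normalized error $1/\ell$ to each symbol
in a run of length $\ell$. This is correct in Example~\ref{ex:pc}, but not for
general maps. If all slopes are $\pm2$, for instance, the $j$th symbol of the
run has $\Pi_{ii}=3\cdot4^{j-1}/(4^\ell-1)$. The trace argument does not need
to know how the error is shared within a run.
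\end{remark}

\section{A counterexample}\label{sec:counter}

Lipschitz maps can give $\mu$ infinitely many atoms. Q-MAP may then move a
fresh symbol to a nearby atom too often.

\begin{proposition}\label{prop:counter}
There is a stationary Markov process with transitions as in
Theorem~\ref{thm:markov}, with $\pi_c$ uniform, $m=1$, $q_0=q_1=1/2$ and $L=3$,
whose stationary distribution has atoms, and for which, with
$\lambda=\sigma^{3/2}$ and any $n\ge4$,
\[
\lim_{\sigma\to0}\liminf_{b\to\infty}\frac{1}{\sigma^2}
\EE\big(X_{\lfloor n/2\rfloor}-\Xh^{n,2,b}_{\lfloor n/2\rfloor}\big)^2=\infty .
\]
\end{proposition}

\begin{proof}
Let $A=\{0\}\cup\{1/j:j\ge2\}$ and $g_j=1/j-1/(j+1)$. On each interval
$[1/(j+1),1/j]$, $j\ge2$, let $f=f_1$ send each outer third to the adjacent
endpoint and interpolate linearly on the middle third. Put $f(x)=x$ for $x=0$
and for $x\ge1/2$. Then $f$ is $3$-Lipschitz and fixes every point of $A$. If a
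Borel set $E$ misses $A$, then so does $f^{-1}(E)$, and
$\pi_c(f^{-1}(E))\le\pi_c(E)$. Hence the stationary distribution
$\mu=\sum_{l\ge0}2^{-l-1}\pi_c\circ f^{-l}$ has density at most one off $A$. It
has an atom at each $1/j$, $j\geq 2$.

Let $i=\lfloor n/2\rfloor$, let $\sigma$ be small, and let
$j\ge\lambda^{-1/4}$, so that $g_j\le\sqrt\lambda$. Consider the event $G_j$
that
\[
X_1=\dots=X_{i-1}=\tfrac12,\qquad
\tfrac1j-X_i\in\big[\tfrac{g_j}{6},\tfrac{g_j}{3}\big],\qquad
X_{i+1}=\dots=X_n=\tfrac1j,\qquad
\norm{Z}\le\tfrac12\sqrt\lambda .
\]
These events are disjoint. Taking $S_i=0$ and all other labels equal to $1$
shows that $\PP(G_j)\ge\kappa g_j$, where $\kappa>0$ depends only on $n$.

On $G_j$, let $u$ be $X$ with its $i$th coordinate changed to $1/j$. Then
$\norm{Y-u}\le\frac56\sqrt\lambda$. The cell of the window $(1/2,1/j)$ has
probability at least $\mu(\{1/2\})2^{-b-1}$, and every other window of $u$ is
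an atom of $(X_1,X_2)$. So the cost of $u$ in \eqref{eq:qmap} is at most
$\frac{25}{36}\lambda+\lambda+o(1)$ as $b\to\infty$. In contrast, suppose that
the quantization interval of the $i$th coordinate of a sequence misses $A$. The
two windows containing that coordinate then lie in cells of probability at most
$2^{-b}$, and the sequence costs at least $2\lambda$. For large $b$, therefore,
$\Xh_i^{n,2,b}$ is within $2^{-b}$ of $A$, whereas $\dist(X_i,A)\ge g_j/6$. By
Fatou's lemma,
\[
\liminf_{b\to\infty}\EE\big(X_i-\Xh_i^{n,2,b}\big)^2
\ge\frac{\kappa}{36}\sum_{j\ge\lambda^{-1/4}}g_j^3
\ge\kappa'\lambda^{5/4}=\kappa'\sigma^{15/8},
\]
with $\kappa'>0$ independent of $\sigma$. Since $15/8<2$, the claim follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have derived the memoryless and Markov theorems of Zhou and Jalali from one
fact: once the quantization is removed, the error of Q-MAP is
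$\Pi Z+o(\sigma)$ in mean square, where $\Pi$ is an orthogonal projection whose
rank is the number of fresh symbols. The same argument shows that all the
iterated limits exist, allows any $\sigma^2\ll\lambda\ll\sigma^{4/3}$, and
bounds the rate of convergence in $n$. In the Markov case, some condition on
the stationary distribution is unavoidable, and a bounded density suffices.

\end{document}
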